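\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of the Central Limit Theorem for the Optimal Value\\
in Zero-th Order Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the four-point algorithm of \citet{wu}, which uses the same noisy
samples to locate a minimizer and to estimate the minimum value. We give a short,
self-contained proof of its central limit theorem (CLT) and of the underlying
convergence rate. One drift inequality, for the exponential of the squared error,
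replaces the original two-pass argument and its appeal to the ODE method. One
telescoping sum then gives the normal limit. The original statement omits three
conditions that its proof uses, and we show by example that it is false without
them. Our theorem covers every case reached by that proof, relaxes two of the
three conditions, and says exactly when the bias vanishes.
\end{abstract}

\section{Introduction}

We consider the minimization of a function $\mu$ that can be observed only through
noisy evaluations. After $T$ evaluations, one wants both an approximation of the
minimizer $\theta^*$ and a confidence interval for $\mu(\theta^*)$. The two goals
compete. Estimating a gradient requires samples away from the current iterate, and
such samples give a biased picture of the function value. \citet{wu} resolve the
conflict by sampling four points per iteration. Their main result, Theorem~2, is a
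centered CLT at scale $T^{-1/2}$ for the resulting estimator of $\mu(\theta^*)$.
It rests on their Theorem~1, a mean-square rate for the iterates.

Most of their proof goes into the rate. The difficulty is that, for step sizes of
order $1/t$, the rate depends on the curvature at $\theta^*$, while the iterates may
visit regions where the curvature is much smaller. The textbook recursion for the
squared error sees only the smallest curvature on the whole feasible set.
\citet{wu} therefore argue in two passes. They unroll an error recursion, estimate
the resulting sums of products, apply Gronwall's inequality, and invoke an ODE
theorem of \citet{kc} to obtain convergence. They then linearize at $\theta^*$ and
unroll the recursion again. The CLT needs, in addition, a proposition on the
variance and the martingale CLT.

We avoid the two passes with one observation. If $V$ is the squared error, the mean
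drift of $V$ toward zero is at least $b\min(V,\delta)$, up to a small error. Here
$b$ depends only on the curvature at $\theta^*$, and all global information is in
$\delta>0$. The function $\phi(V)=e^{V/\delta}-1$ satisfies
$\phi(V)\le\min(V,\delta)\,\phi'(V)$. Hence $\phi(V)$ contracts at the local rate
$b$ on the \emph{whole} feasible set.

Our contributions are the following.
\begin{enumerate}
\item We derive the rate, almost sure convergence and the CLT from this one
contraction, for all step-size exponents at once. Apart from calculus and basic
integration theory, we use only the convergence of nonnegative supermartingales and
L\'evy's continuity theorem.

\item We correct the statement, which is false as printed. The proof in \citet{wu}
uses $\nabla\mu(\theta^*)=0$, a lower bound on the constant in step sizes of order
$1/t$, and finite-difference widths that decay faster than $t^{-1/6}$. None of these
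is among the stated hypotheses, and none can simply be dropped. We keep the first,
lower the second to its sharp value, and replace the third by a necessary and
sufficient condition.

\item As a supplement, we treat query points that are projected onto the feasible
set. \citet{wu} mention this projection but leave it out of their analysis.
\end{enumerate}

\subsection{Connections to Literature}

The closest work is \citet{wu}, to whom the algorithm and the form of the limit are
due. Their rate argument follows \citet{ly}. The algorithm belongs to the family
begun by \citet{kw}, and multi-point differences go back to \citet{fabian}.

Several other papers estimate an optimal value along a stochastic approximation.
\citet{mp} obtain a CLT at the parametric rate from additional observations at the
iterates. They assume almost sure convergence and then linearize, under a step-size
condition that involves the Hessian at the optimum. \citet{apt} bound the mean
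absolute error of a similar estimator, with step sizes tuned to a global strong
convexity constant. \citet{lian} prove a CLT for an exponentially smoothed
estimator as the smoothing parameter tends to zero.

The devices in our proof have known sources. Rescaling a Lyapunov function to obtain
exponential decay is familiar in control theory; see \citet{pw}. In stochastic
approximation, \citet{gp} use exponentially weighted Lyapunov functions to
compensate for a weak drift far from the optimum, with step sizes that decay more
slowly than $1/t$. We use this idea to keep the exact local constant. The induction
that follows is that of \citet{chung} and \citet{njls}, and the supermartingale is
that of \citet{rs}. Telescoping characteristic functions is the classical method of
Lindeberg and L\'evy; see \citet{bill}. For projected queries we use the Moreau
envelope as a Lyapunov function, following \citet{dd}.

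\medskip\noindent\textbf{Organization.}
Section~\ref{sec:alg} recalls the model and the algorithm. Section~\ref{sec:theory}
states the theorems, and Section~\ref{sec:ex} gives the counterexamples.
Section~\ref{sec:end} has closing remarks. The Appendix contains the proofs,
followed by the supplement on projected queries.

\section{Problem Setting and Algorithm}\label{sec:alg}

\subsection{Problem setting}

A query at $\theta$ returns
\[
Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta,
\qquad \E\epsilon_\theta=0,\quad \E\epsilon_\theta^2=1,
\]
where the law of $\epsilon_\theta$ may depend on $\theta$. Each query uses fresh,
independent noise. Let $\theta^*$ minimize $\mu$ on $\Theta=[0,1]^d$, and put
$\mu^*=\mu(\theta^*)$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the
Euclidean projection onto $\Theta$.

\subsection{The four-point algorithm}

Fix $k>1$, positive integers $m_1,m_2$, and a starting point $\theta^1\in\Theta$.
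Put $m=m_1+m_2$. The index $j$ always ranges over $\{-k,-1,1,k\}$. Define sample
sizes and weights by
\[
n_{\pm1}=m_1,\qquad n_{\pm k}=m_2,\qquad
a_{\pm1}=\frac{k^2}{2(k^2-1)},\qquad a_{\pm k}=-\frac1{2(k^2-1)}.
\]
The weights satisfy
\begin{equation}\label{eq:weights}
a_{-j}=a_j,\qquad \sum_j a_j=1,\qquad \sum_j a_jj^2=0.
\end{equation}

Iteration $t$ draws a direction $w^t$ uniformly from the unit sphere, independently
of the past. It queries each point $q_j=\theta^t+jc_tw^t$ exactly $n_j$ times, forms
the sample means $\bar y_j$, and sets
\[
\hat\mu_t=\sum_j a_j\bar y_j,\qquad
g^t=\Big(\sum_j\frac{a_j\bar y_j}{jc_t}\Big)w^t,\qquad
\theta^{t+1}=\Pi(\theta^t-\alpha_tg^t).
\]
With a budget of $T=2mn$ samples, the outputs are $\hat\theta_T=\theta^n$ and
$\hat\mu(\hat\theta_T)=n^{-1}\sum_{t=1}^n\hat\mu_t$. This is Algorithm~1 of
\citet{wu}. Their analysis takes the iterates to lie in $\Theta$, and we have
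written out the projection that ensures this.

A query point may fall outside $\Theta$. There are two ways to deal with it.
\begin{itemize}
\item[(U)] \emph{Unprojected queries.} The model is defined on a compact convex set
$\mathcal D\supset\Theta$ that contains all possible query points. This is the
version analyzed by \citet{wu}.
\item[(P)] \emph{Projected queries.} The model is defined only on
$\mathcal D=\Theta$, and $q_j=\Pi(\theta^t+jc_tw^t)$.
\end{itemize}
Our theorems hold for both.

\subsection{On the choice of parameters}

The step sizes $\alpha_t$ and widths $c_t>0$ are deterministic. Throughout, we allow
the full range of \citet{wu}:
\begin{equation}\label{eq:range}
\alpha_t=c_0t^{-\rho},\qquad t^\nu c_t\to c_\infty,\qquad
\frac34<\rho\le1,\qquad \frac\rho6<\nu<\frac{2\rho-1}4,
\end{equation}
with $c_0,c_\infty>0$. Put $\gamma=\rho-2\nu$. The bounds on $\nu$ say that
$\frac12<\gamma<4\nu$, so
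\begin{equation}\label{eq:small}
c_t^4+\alpha_tc_t^{-2}=O(t^{-\gamma})=o(t^{-1/2}).
\end{equation}
Let $\lambda$ be the smallest eigenvalue of $\nabla^2\mu(\theta^*)$, and define
\[
\kappa=2c_0\lambda/d\quad\text{if }\rho=1,\qquad\qquad
\kappa=\infty\quad\text{if }\rho<1.
\]
Lower bounds on $\kappa$ thus restrict only the case $\rho=1$.

\section{Theory}\label{sec:theory}

We work under three assumptions.

\begin{assumption}\label{a:mu}
The function $\mu$ is $C^3$ on $\mathcal D$, its Hessian is positive definite on
$\Theta$, and $\nabla\mu(\theta^*)=0$. Under \textup{(P)}, $\theta^*$ is interior to
$\Theta$.
\end{assumption}

\begin{assumption}\label{a:sigma}
The function $\sigma$ is continuous on $\mathcal D$.
\end{assumption}

\begin{assumption}\label{a:noise}
For some $\zeta>0$, $\sup_{\theta\in\mathcal D}\E|\epsilon_\theta|^{2+\zeta}<\infty$.
\end{assumption}

These are Assumptions 1, 2 and 4 of \citet{wu}, with the condition on $\theta^*$
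made explicit. Both of their proofs use $\nabla\mu(\theta^*)=0$ in a Taylor
expansion. We do not need their Assumption~3, which concerns an ODE.

The first theorem concerns the optimization task.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{a:mu} and \ref{a:sigma}, $\theta^t\to\theta^*$ almost surely,
and
\[
\E\|\theta^t-\theta^*\|^2=O(t^{-s})
\qquad\text{for every } s\in(0,\gamma]\text{ with } s<\kappa .
\]
In particular, the mean-square error is $O(t^{-\rho+2\nu})$ if $\kappa>\gamma$, and
it is $o(t^{-1/2})$ if $\kappa>\frac12$.
\end{theorem}

\begin{remark}
The proof in \citet{wu} is written for $\rho=1$. It divides by $\lambda_0-4\nu$,
which must be positive, for a constant $\lambda_0<c_0\lambda/d$. It therefore needs
$\kappa>8\nu>\frac43$. Example~\ref{ex:gain} shows that our thresholds $\gamma$ and
$\frac12$ are sharp.
\end{remark}

For the inference task, let $\beta_t$ be the bias that $\hat\mu_t$ would have if
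iteration $t$ started at $\theta^*$:
\[
\beta_t=\sum_ja_j\,\E\mu(\theta^*+jc_tw^t)-\mu^*,\qquad
B_n=\frac1n\sum_{t=1}^n\beta_t.
\]
Under (P) the arguments of $\mu$ are projected, which affects only finitely many
$t$. Both sequences are deterministic. Put
\[
\tau^2=\frac{m}{(k^2-1)^2}\Big(\frac{k^4}{m_1}+\frac1{m_2}\Big)\sigma(\theta^*)^2.
\]
For the allocation $m_1=k^2m_2$ of \citet{wu}, this gives their constant
$\tau=\frac{k^2+1}{k^2-1}\sigma(\theta^*)$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a:mu}--\ref{a:noise} hold, and let $\kappa>\frac12$. As
$T=2mn\to\infty$,
\begin{equation}\label{eq:centered}
\sqrt T\big(\hat\mu(\hat\theta_T)-\mu(\theta^*)-B_n\big)\dto\mathcal N(0,\tau^2).
\end{equation}
Each of the two limits
\begin{equation}\label{eq:clt}
\sqrt T\big(\hat\mu(\hat\theta_T)-\mu(\theta^*)\big)\dto\mathcal N(0,\tau^2),\qquad
\sqrt T\big(\hat\mu(\hat\theta_T)-\mu(\hat\theta_T)\big)\dto\mathcal N(0,\tau^2)
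\end{equation}
holds if and only if $\sqrt n\,B_n\to0$. This is the case whenever $\nu\ge\frac16$.
It is the case for every $\nu$ in \eqref{eq:range} if $\mu$ is $C^4$ near $\theta^*$.
\end{theorem}

\begin{remark}
The limits \eqref{eq:clt} are the conclusion of Theorem~2 of \citet{wu}. Their proof
uses $\nu>\frac16$, which follows from \eqref{eq:range} only when $\rho=1$.
Example~\ref{ex:smooth} shows that \eqref{eq:clt} can fail for each admissible
$\nu<\frac16$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Each example below satisfies the printed hypotheses of \citet{wu}. In all three,
$d=1$, the noise $\epsilon_\theta$ is standard normal, $\sigma>0$ is constant, and
$\mu^*=0$. The first two apply under both (U) and (P). The proofs of the theorems
do not use this section.

\begin{example}[Small step sizes]\label{ex:gain}
This is a noisy version of a well-known example; see \citet{njls}. Take
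$\mu(\theta)=\frac12(\theta-\frac12)^2$, $\theta^1=\frac58$, $\rho=1$ and
$c_t=t^{-\nu}/(4k)$, so that $\kappa=2c_0$. By \eqref{eq:weights}, both four-point
formulas are exact on quadratics. Consider the linear recursion
\[
x_1=\tfrac18,\qquad x_{t+1}=(1-c_0/t)x_t+\sigma\xi_t,
\]
where $\sigma\xi_t$ is the noise in $-\alpha_tg^t$. The $\xi_t$ are independent
centered normal variables with variances of order $t^{-1-\gamma}$. On the event that
$|x_t|\le\frac14$ for all $t$, no projection is ever active and
$\theta^t=\frac12+x_t$.

Let $\kappa<\gamma$ and $\pi_t=\prod_{i<t}(1-c_0/i)\asymp t^{-\kappa/2}$. The
increments of $x_t/\pi_t$ are independent, with total variance
$O(\sigma^2\sum_tt^{\kappa-1-\gamma})=O(\sigma^2)$. For small $\sigma$, Kolmogorov's
inequality gives $x_t/\pi_t\in[\frac1{16},\frac3{16}]$ for all $t$ with probability
at least $\frac34$. On that event $\mu(\theta^t)\ge ht^{-\kappa}$, where $h>0$ does
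not depend on $\sigma$. So the rate $O(t^{-\gamma})$ fails.

If $\kappa\le\frac12$, then on the same event
$\sqrt n\,\hat\mu(\hat\theta_T)\ge h+\sigma Z_n$, where $Z_n$ is centered normal
with a variance independent of $n$ and $\sigma$. For small $\sigma$ we get
$\mathbb P(\hat\mu(\hat\theta_T)>0)\ge\frac23$ for all $n$. This contradicts the
first limit in \eqref{eq:clt}.

Finally, if $\kappa=\gamma$, then $x_t$ is normal with mean in $[0,\frac18]$ and
variance of order $\sigma^2t^{-\gamma}\log t$. For small $\sigma$, a union bound
gives $\sup_t|x_t|\le\frac14$ with probability at least $\frac34$. Also, $|x_t|$
exceeds half its standard deviation with probability at least $\frac12$. So the rate
$O(t^{-\gamma})$ fails here too.
\end{example}

\begin{example}[Wide differences]\label{ex:smooth}
Take any $(\rho,\nu)$ in \eqref{eq:range} with $\nu<\frac16$, such as $(0.8,0.14)$.
Then $\rho<1$ and $\kappa=\infty$. Choose $p$ with $3<p<1/(2\nu)$, and let
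$\mu(\theta)=(\theta-\frac12)^2+|\theta-\frac12|^p$. This function is $C^3$ and
$\mu''\ge2$. For large $t$,
\[
\beta_t=-\frac{k^p-k^2}{k^2-1}\,c_t^p .
\]
Since $p\nu<\frac12$, we have $\sqrt n\,B_n\to-\infty$. By Theorem~\ref{thm:clt},
both limits in \eqref{eq:clt} fail.
\end{example}

\begin{example}[A boundary minimizer]\label{ex:boundary}
Under (P), take $\mu(\theta)=\theta+\theta^2$, so that $\theta^*=0$. By symmetry we
may suppose that $w^t=1$. Then $q_{-k}\le q_{-1}$ and $q_k\le kq_1$, and
$q_1\ge c_t$ for large $t$. The function $\mu$ is increasing on $[0,\infty)$, and
$k^2\mu(q)-\mu(kq)=(k^2-k)q$. Hence, wherever $\theta^t$ lies,
\[
\sum_ja_j\mu(q_j)\ge\frac{k\,c_t}{2(k+1)} .
\]
It follows that $\sqrt T\,\hat\mu(\hat\theta_T)\to+\infty$ in probability.
\end{example}

\section{Conclusion}\label{sec:end}

Once the squared error is exponentiated, the four-point algorithm contracts on the
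whole feasible set at the rate set by the Hessian at the optimum. No preliminary
convergence theorem is then needed, and the CLT follows from three moment estimates.
For $\kappa>\frac12$, the only bias that can survive at scale $T^{-1/2}$ is the
deterministic error of the four-point rule at $\theta^*$.

\section*{Appendix}

We write $\E_t$ for expectation given everything that precedes iteration $t$. The
letter $C$ denotes positive constants that may change from line to line. These
constants, those implied by $O(\cdot)$, and the threshold in ``for large $t$'' are
deterministic and do not depend on $t$, $\theta^t$ or $w^t$.

\subsection*{Proofs for Section \ref{sec:theory}}

We work under (U), the setting of the original proof. The changes for (P) are in the
next subsection.

\begin{lemma}\label{lem:drift}
Let Assumptions \ref{a:mu} and \ref{a:sigma} hold, and let $0<b<2\lambda/d$. There
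is a continuous function $U$ on $\Theta$ with
$\|\theta-\theta^*\|^2\le C\,U(\theta)$ such that, for large $t$,
\begin{equation}\label{eq:drift}
\E_tU(\theta^{t+1})\le(1-b\alpha_t)\,U(\theta^t)+C\alpha_tt^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\mu$ at $\theta^t$. The terms of degree $0$ and $2$ in
$\sum_ja_j\mu(q_j)/(jc_t)$ cancel by symmetry, so this sum equals
$\ip{\nabla\mu(\theta^t)}{w^t}+O(c_t^2)$. Since $\E[w^t(w^t)^\top]=I/d$, and $\mu$
and $\sigma$ are bounded,
\begin{equation}\label{eq:moments}
\E_tg^t=\nabla\mu(\theta^t)/d+O(c_t^2),\qquad \E_t\|g^t\|^2\le Cc_t^{-2}.
\end{equation}
Let $V(\theta)=\|\theta-\theta^*\|^2$, $V_t=V(\theta^t)$ and $x=\theta^t-\theta^*$.
The projection is nonexpansive and $V$ is Lipschitz on $\Theta$, so
\begin{equation}\label{eq:step}
V_{t+1}-V_t\le-2\alpha_t\ip{x}{g^t}+\alpha_t^2\|g^t\|^2,\qquad
|V_{t+1}-V_t|\le C\alpha_t\|g^t\|.
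\end{equation}

Fix $b_1\in(b,2\lambda/d)$. We have
$\nabla\mu(\theta^t)=\int_0^1\nabla^2\mu(\theta^*+ux)\,x\,du$, and the Hessian is
continuous and positive definite. So there are $\delta_1,\varepsilon>0$ such that
$\frac2d\ip{x}{\nabla\mu(\theta^t)}$ is at least $b_1V_t$ when $V_t\le\delta_1$, and
at least $2\varepsilon$ otherwise. The remainder in \eqref{eq:moments} changes
$2\ip{x}{\E_tg^t}$ by at most $Cc_t^2\sqrt{V_t}$. This is at most
$(b_1-b)V_t+Cc_t^4$, and it is also at most $\varepsilon$ for large $t$. With
$\delta=\varepsilon/b$, both cases give
\begin{equation}\label{eq:inward}
2\ip{x}{\E_tg^t}\ge b\min(V_t,\delta)-Cc_t^4 .
\end{equation}

Now put $\phi(r)=e^{r/\delta}-1$ and $U=\phi\circ V$, so that $U\ge V/\delta$. We
have $\phi(r)\le r\phi'(r)$ by convexity, and $\phi(r)\le\delta\phi'(r)$ directly.
On the range of $V$, both $\phi'$ and $\phi''$ are positive and bounded. Taylor's
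theorem and \eqref{eq:step} give
\[
\phi(V_{t+1})\le\phi(V_t)-2\alpha_t\phi'(V_t)\ip{x}{g^t}+C\alpha_t^2\|g^t\|^2 .
\]
Apply $\E_t$, and use \eqref{eq:inward}, the bound on $\E_t\|g^t\|^2$, and
$\min(r,\delta)\phi'(r)\ge\phi(r)$. This yields
\[
\E_t\phi(V_{t+1})\le(1-b\alpha_t)\phi(V_t)+C\alpha_t\big(c_t^4+\alpha_tc_t^{-2}\big),
\]
and \eqref{eq:drift} follows from \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $s<\kappa$, we can choose $0<b'<b<2\lambda/d$ and $t_0$ such that
\eqref{eq:drift} holds and $s/t\le b'\alpha_t<b\alpha_t\le1$ for all $t\ge t_0$. Let
$C$ be the constant in \eqref{eq:drift}. Take $A\ge C/(b-b')$ so large that
$\E U(\theta^t)\le At^{-s}$ at $t=t_0$. If this bound holds at some $t\ge t_0$, then,
because $s\le\gamma$,
\[
\E U(\theta^{t+1})\le(1-b\alpha_t)At^{-s}+C\alpha_tt^{-s}
\le(1-b'\alpha_t)At^{-s}\le(1-s/t)At^{-s}\le A(t+1)^{-s}.
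\]
The rate follows by induction.

Next, $\rho+\gamma>1$, so $U(\theta^t)+C\sum_{i\ge t}\alpha_ii^{-\gamma}$ is finite.
By \eqref{eq:drift} it is a nonnegative supermartingale for $t\ge t_0$, and so it
converges almost surely. Its mean tends to zero, so the limit is zero by Fatou's
lemma. Hence $\theta^t\to\theta^*$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We may assume $\zeta\le1$. Put $X_t=\hat\mu_t-\mu^*-\beta_t$ and
$v=\sigma(\theta^*)^2\sum_ja_j^2/n_j=\tau^2/(2m)$. We first show that
\begin{equation}\label{eq:three}
\E|\E_tX_t|=o(t^{-1/2}),\qquad \E|\E_tX_t^2-v|\to0,\qquad
\sup_t\E|X_t|^{2+\zeta}<\infty .
\end{equation}
Given the past and $w^t$, the mean of $\hat\mu_t$ is $F(\theta^t)$, where
$F(\theta)=\sum_ja_j\mu(\theta+jc_tw^t)$. The Hessian of $F$ is bounded. Also
$\nabla F(\theta^*)=O(c_t^2)$, because the weights are symmetric and
$\nabla\mu(\theta^*)=0$. Therefore
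\begin{equation}\label{eq:value}
|F(\theta^t)-F(\theta^*)|
\le C\big(c_t^2\|\theta^t-\theta^*\|+\|\theta^t-\theta^*\|^2\big)
\le C\big(c_t^4+\|\theta^t-\theta^*\|^2\big).
\end{equation}
Since $\E_tX_t=\E_t[F(\theta^t)-F(\theta^*)]$, the first claim follows from
\eqref{eq:small} and Theorem~\ref{thm:rate}. Given the past and $w^t$, the second
moment of $X_t$ is
\[
(F(\theta^t)-\mu^*-\beta_t)^2+\sum_ja_j^2\sigma(q_j)^2/n_j .
\]
This is bounded. It tends to $v$ almost surely, since $q_j\to\theta^*$ and
$\beta_t\to0$. Bounded convergence gives the second claim. The third follows from
Assumption~\ref{a:noise}.

Fix $u\in\mathbb R$, and take $n$ so large that $z=1-u^2v/(2n)$ lies in $[0,1]$. Let
$\chi_t=\E\exp\big(iu(X_1+\dots+X_t)/\sqrt n\big)$, with $\chi_0=1$. Conditioning on
the past gives $|\chi_t-z\chi_{t-1}|\le\E|\E_te^{iuX_t/\sqrt n}-z|$. For real $y$ we
have $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)\le|y|^{2+\zeta}$. Hence
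\[
|\chi_n-z^n|\le\sum_{t=1}^n|\chi_t-z\chi_{t-1}|
\le\sum_{t=1}^n\Big(\frac{|u|}{\sqrt n}\,\E|\E_tX_t|
+\frac{u^2}{2n}\,\E|\E_tX_t^2-v|
+\frac{|u|^{2+\zeta}}{n^{1+\zeta/2}}\,\E|X_t|^{2+\zeta}\Big).
\]
The right side tends to zero by \eqref{eq:three}, and $z^n\to e^{-u^2v/2}$. By
L\'evy's continuity theorem, $n^{-1/2}\sum_{t\le n}X_t\dto\mathcal N(0,v)$.
Multiplying by $\sqrt{2m}$ gives \eqref{eq:centered}.

A deterministic shift preserves this limit if and only if the shift tends to zero.
Moreover,
$\sqrt n\,\E|\mu(\theta^n)-\mu^*|\le C\sqrt n\,\E\|\theta^n-\theta^*\|^2\to0$. So
each limit in \eqref{eq:clt} is equivalent to $\sqrt n\,B_n\to0$.

Finally, expand $\mu$ at $\theta^*$ in the definition of $\beta_t$. By
\eqref{eq:weights}, all terms of degree at most three cancel. Thus
$\beta_t=o(c_t^3)$, which is $o(t^{-1/2})$ if $\nu\ge\frac16$. If $\mu$ is $C^4$ near
$\theta^*$, then $\beta_t=O(c_t^4)=o(t^{-1/2})$ by \eqref{eq:small}. In both cases
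$\sqrt n\,B_n\to0$.
\end{proof}

\subsection*{Supplement: projected queries}

Under (P), there is a fixed ball around $\theta^*$ such that, for large $t$, no query
is projected when $\theta^t$ lies in the ball. Define $F$ with projected arguments.
Then \eqref{eq:value} holds inside the ball as before, and it holds outside because
$F$ is bounded. So only Lemma~\ref{lem:drift} needs attention.

The bound $\E_t\|g^t\|^2\le Cc_t^{-2}$ is unchanged. The last paragraph of the proof
of the lemma therefore applies to any Lipschitz function
$V\ge\|\cdot-\theta^*\|^2/C$ and any bounded vector $x$, determined by $\theta^t$,
that satisfy \eqref{eq:step} and \eqref{eq:inward}. We construct such a pair. Write
$\theta=\theta^t$, $w=w^t$ and $c=c_t$, and let $t$ be so large that $c\le\frac12$.

\medskip\noindent\emph{The mean direction.}
Put $Q=k^2/(k^2-1)$. We claim that, on all of $\Theta$,
\begin{equation}\label{eq:diag}
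\E_tg^t=D\,\nabla\mu(\theta)+O(c),\qquad
D=D(\theta,c)\text{ diagonal},\qquad \frac1{2d}\le D_{ii}\le Q .
\end{equation}
The projection acts coordinatewise. A first-order expansion at $\theta$ therefore
gives
\[
\sum_j\frac{a_j\mu(q_j)}{jc}=\sum_{i=1}^d\partial_i\mu(\theta)\,h_i(w_i)+O(c),
\]
where $h_i$ is odd and, for $u\in[0,1]$,
\[
h_i(u)=\frac{k^2\psi_i(cu)-\psi_i(kcu)/k}{2(k^2-1)c},\qquad
\psi_i(r)=\min(r,\theta_i)+\min(r,1-\theta_i).
\]
For $r\in[0,\frac12]$ we have $r\le\psi_i(r)\le2r$ and
$0\le\psi_i(kr)\le k\psi_i(r)$. Hence $u/2\le h_i(u)\le Qu$. By sign symmetry,
$\E[h_i(w_i)w_l]=0$ for $l\ne i$. This proves \eqref{eq:diag} with
$D_{ii}=\E[h_i(w_i)w_i]$.

\medskip\noindent\emph{The function $V$.}
Let the eigenvalues of $\nabla^2\mu$ on $\Theta$ lie in $[\ell_0,L]$, with
$\ell_0>0$. Choose $\eta>0$ so small that $\eta QL\le1/(4d)$ and
$b<2\lambda/(d(1+\eta\lambda))$. Define the scaled Moreau envelope
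\[
V(\theta)=\min_{y\in\Theta}\big\{\|\theta-y\|^2+2\eta(\mu(y)-\mu^*)\big\}.
\]
Let $y$ be the minimizer, and put $x=\theta-y$. As a minimum of uniformly Lipschitz
functions, $V$ is Lipschitz on $\Theta$. Moreover,
\begin{equation}\label{eq:lower}
V(\theta)\ge\|x\|^2+\eta\ell_0\|y-\theta^*\|^2\ge\|\theta-\theta^*\|^2/C.
\end{equation}
Using the same $y$ as a candidate in $V(\theta^{t+1})$ proves \eqref{eq:step}.

The optimality of $y$ means that $\ip{\eta\nabla\mu(y)-x}{y'-y}\ge0$ for all
$y'\in\Theta$. First let $y'$ be $y$ with its $i$th coordinate replaced by
$\theta_i$. This gives
\begin{equation}\label{eq:coord}
x_i\,\partial_i\mu(y)\ge x_i^2/\eta\qquad(i=1,\dots,d).
\end{equation}
Next let $y'=\theta^*$. If $\nabla^2\mu\succeq\ell I$ on the segment from $\theta^*$
to $y$, with $\ell>0$, then
\[
2\eta(\mu(y)-\mu^*)
\le2\eta\ip{\nabla\mu(y)}{y-\theta^*}-\eta\ell\|y-\theta^*\|^2
\le2\ip{x}{y-\theta^*}-\eta\ell\|y-\theta^*\|^2
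\le\frac{\|x\|^2}{\eta\ell}.
\]
Adding $\|x\|^2$ and rearranging, we obtain
\begin{equation}\label{eq:pl}
\frac{\|x\|^2}{\eta}\ge\frac{\ell}{1+\eta\ell}\,V(\theta).
\end{equation}

\medskip\noindent\emph{Proof of \eqref{eq:inward}.}
Suppose first that $V(\theta)\le\delta_1$, with $\delta_1$ small. By
\eqref{eq:lower}, both $\theta$ and $y$ are close to $\theta^*$. So
\eqref{eq:moments} holds for large $t$, and \eqref{eq:pl} holds with $\ell$ close to
$\lambda$. By convexity, \eqref{eq:coord} and the choice of $\eta$, we can fix
$\delta_1$ and $b_1>b$ such that
\[
\tfrac2d\ip{x}{\nabla\mu(\theta)}\ge\tfrac2d\ip{x}{\nabla\mu(y)}
\ge\tfrac2{d\eta}\|x\|^2\ge b_1V(\theta).
\]
Since $\|x\|^2\le V(\theta)$, the remainder in \eqref{eq:moments} is absorbed as
before, and $2\ip{x}{\E_tg^t}\ge bV(\theta)-Cc^4$.

Now suppose that $V(\theta)>\delta_1$. By \eqref{eq:diag}, \eqref{eq:coord} and
$\|\nabla\mu(\theta)-\nabla\mu(y)\|\le L\|x\|$,
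\[
2\ip{x}{\E_tg^t}\ge\Big(\frac1{d\eta}-2QL\Big)\|x\|^2-Cc
\ge\frac{\|x\|^2}{2d\eta}-Cc .
\]
By \eqref{eq:pl} with $\ell=\ell_0$, this exceeds a constant $\varepsilon>0$ for
large $t$. The two cases give \eqref{eq:inward} with $\delta=\varepsilon/b$. Thus
Lemma~\ref{lem:drift} and both theorems hold under (P). \qed

\end{document}
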